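\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Optimal Worst-Case Average Convergence Rate of Comparison-Based Evolutionary Algorithms on Polynomial and Analytic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, up to constant factors, the best worst-case average convergence rate (ACR) of comparison-based algorithms in global polynomial optimization. The domain is the unit cube of dimension $d\ge3$, the degree is at most $m\ge2$, and time is the number of noiseless comparisons. Let $D=\binom{d+m}{m}$ be the number of coefficients. It is proven that, after an initial period of $O(Dm\ln d)$ comparisons, the optimal worst-case ACR is $\Theta(1/D)$, with absolute constants. Equivalently, $\Theta(D\ln(1/\varepsilon))$ comparisons are necessary and sufficient for a relative error $\varepsilon\le d^{-Cm}$, where $C$ is an absolute constant. Thus, finding one good solution takes as many bits as describing the whole landscape, although the solution has only $d$ coordinates. The limit holds for all randomized algorithms, even if they may test arbitrary linear inequalities in the objective. It is attained by a deterministic elitist algorithm whose internal computation is not counted. Consequently, the optimal long-run worst-case ACR is polynomial in the dimension exactly when the degree is bounded, and exponential exactly when the degree grows at least linearly. For functions with a uniformly bounded holomorphic extension to a fixed bounded neighborhood of the cube, in a fixed dimension $d\ge3$, the optimal worst-case ACR after $t$ comparisons is $\Theta(t^{-d/(d+1)})$.
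\end{abstract}

\begin{highlights}
\item On polynomials of degree $m\ge2$ in $d\ge3$ variables, the optimal long-run worst-case ACR per comparison is of order $1/\binom{d+m}{m}$.
\item Comparing solutions that a surrogate ranks equally reduces global search to one line search.
\item No randomized comparison-based algorithm is faster in the worst case, at any sufficiently high precision.
\end{highlights}

\end{frontmatter}

\section{Introduction}

How fast can an evolutionary algorithm (EA) approach a global optimum, and what limits its speed when the dimension $d$ grows? He and Lin~\cite{HeLin} measure the speed by the average convergence rate (ACR), $ACR_t=1-(e_t/e_0)^{1/t}$, where $e_t$ is the expected approximation error. Chen and He~\cite{ChenHe} studied this rate in continuous optimization. They distinguished a polynomial ACR, which is at least an inverse power of $d$, from an exponential ACR, which is exponentially small in $d$.

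Their examples concern particular mutation operators, with step sizes set from the known position of the optimum. Such examples cannot tell whether a small ACR is the fault of the algorithm or of the problem. The general limit which they quote is that of Teytaud and Gelly~\cite{TG}. A comparison supplies one bit, and a solution has $d$ coordinates, so the rate is at most of order $1/d$. This argument gives the same answer for the sphere function and for a rugged landscape.

The current paper considers all comparison-based algorithms at once and addresses three questions. What is the best ACR that can be guaranteed on polynomials of a given degree? Does the guarantee improve to order $1/d$ after an initial phase of exploration? What happens on analytic functions, where the degree is unbounded?

Let $E_t$ be the smallest expected error that can be guaranteed with $t$ comparisons on all polynomials of degree at most $m$ whose range on $[0,1]^d$ has length at most one. The main result is that, for $d\ge3$, $m\ge2$ and all $t\ge0$,
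\begin{equation}\label{equMain}
 d^{-Cm}\exp\Big(-\frac{Ct}{D}\Big)\le E_t\le 7D^2\exp\Big(-\frac{t}{CD}\Big),
 \qquad D=\binom{d+m}{m},
\end{equation}
where $C$ is an absolute constant. So the optimal ACR is the reciprocal of the number of coefficients, up to a constant factor. It is of order $1/d^2$ for quadratic programming on a box and of order $1/d^3$ for cubic functions. The answer to the second question is negative: the cost per digit of accuracy stays of order $D$ however many digits are required. On a bounded class of analytic functions, no linear ACR can be guaranteed, and the optimal sublinear order is determined.

Two restrictions should be kept in mind. These are worst-case results, and the hard function may depend on the algorithm and on $t$. They count comparisons only; the work between comparisons is not bounded, and quadratic programming on a box is already NP-hard.

Section~\ref{secWork} discusses earlier work, and Section~\ref{secModel} defines the model. Section~\ref{secUpper} presents the algorithm. Section~\ref{secLower} proves that no algorithm is faster. Section~\ref{secRelation} derives the relationship between the ACR, the dimension and the degree, and Section~\ref{secConclusions} gives conclusions.

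\section{Literature Review of Comparison-based Optimization}\label{secWork}

Teytaud and Gelly~\cite{TG} bounded the speed of comparison-based algorithms by counting their possible outputs. Fournier and Teytaud~\cite{FT} refined the count for large populations through the VC dimension. Counting outputs cannot prove (\ref{equMain}), because a grid with $(dm/\varepsilon)^{O(d)}$ points contains an $\varepsilon$-optimal solution of every polynomial considered here.

Auger and Hansen~\cite{AH} developed a Markov chain method for proving linear convergence on scaling-invariant functions. Gissler~\cite{Gissler} extended its reach to neighborhoods of nondegenerate local minima. Jamieson et al.~\cite{JNR} analyzed comparison oracles for strongly convex functions, and Richt\'arik and Mahran~\cite{RM} obtained near-optimal bounds for smooth convex functions. Wang et al.~\cite{Wang} studied the search for stationary points. These results do not bound the cost of choosing among competing local minima.

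In global optimization, Malherbe and Vayatis~\cite{MV} used ranking models, including polynomial ones, and proved error bounds that decay as a power of time. Bartlett et al.~\cite{BGV} obtained nearly exponential decay when the near-optimality dimension is zero, with constants depending on the function. Kane et al.~\cite{KLMZ} introduced the inference dimension to learn linear classifiers with comparisons, and Cohen-Addad et al.~\cite{CA} applied it to linear objectives on finite set systems. To my knowledge, none of these works gives either inequality in (\ref{equMain}).

For exact function values and deterministic algorithms, global optimization on a symmetric convex class is essentially as hard as uniform approximation; see Novak~\cite{Novak}. The proof hides a function that vanishes at all sampled points. It gives nothing once $D$ suitable values of a polynomial are known. Inequality (\ref{equMain}) is a counterpart for comparisons and randomized algorithms, in which the cost is of the order of the metric entropy~\cite{KT} of the class.

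Several tools below are classical. The algorithm uses the center of gravity method~\cite{Levin,Newman}. Protecting a small ball around the target is close to an idea used in contextual search~\cite{LPS}. The use of Markov's inequality on a grid goes back to Ehlich and Zeller~\cite{EZ}, and the interpolation polynomials in Section~\ref{secLower} are those of the principal lattice~\cite{Nicolaides}.

\section{Definitions and Assumptions}\label{secModel}

\subsection{Comparison-based Algorithms}

The problem is to minimize a continuous function $f$ on $Q=[0,1]^d$. Write $f^*=\min f$ and $\osc f=\max f-\min f$. Comparisons are unaffected by positive scaling, so we normalize by $\osc f\le1$. Let $\mathcal P_{d,m}$ be the set of polynomials of total degree at most $m$ with this normalization.

In each generation, a \emph{comparison-based algorithm} chooses $x,y\in Q$ and learns whether $f(x)\le f(y)$. After $t$ generations it recommends a point $x_t\in Q$. Its choices are measurable functions of the earlier answers and a random seed. Its error is $e_t=\mathbb E[f(x_t)-f^*]$.

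Mutation, recombination, adaptation and memory are unrestricted. An iteration of an EA that makes several comparisons counts as that many generations. The best of all compared points can be identified with at most $2t$ further comparisons, so using the best-so-far error would change only constants.

The lower bound holds in a stronger model. A \emph{linear test} asks whether $\ell(f)\le\beta$, where the algorithm chooses a linear functional $\ell$ and a number $\beta$. Comparisons are linear tests. So are signs of derivatives and, once the random numbers are fixed, the decisions made in Metropolis acceptance and fitness-proportional selection.

\subsection{Optimal Worst-case ACR}

For a class $\mathcal F$ of normalized functions, define
\[
 E_t(\mathcal F)=\inf_{\text{algorithms}}\ \sup_{f\in\mathcal F}e_t,
 \qquad ACR^*_t(\mathcal F)=1-E_t(\mathcal F)^{1/t}.
\]
This is the ACR of \cite{HeLin,ChenHe} with the initial error replaced by its bound $1$. On an individual function with $0<e_0\le1$, the usual $ACR_t$ is at most $1-e_t^{1/t}$, and the two sequences have the same limit inferior.

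Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm. Constants, including those hidden in $O$, $\Omega$ and $\Theta$, are absolute unless stated otherwise.

\section{An Algorithm with ACR of Order $1/D$}\label{secUpper}

\subsection{Reduction of Global Search to a Segment}

Comparisons cannot identify $f$. For example, $x_1$ and $x_1^2$ rank all points of $Q$ in the same way. The algorithm therefore learns only a surrogate $g$ such that $f$ is almost constant on each level set of $g$. One segment then meets all these level sets.

Let $V$ be a linear space of continuous functions on $Q$ that vanish at the origin, with dimension $k\ge1$. Then $\osc$ is a norm on $V$. Fix an accuracy $0<\eta\le1$.

\begin{algorithm}[ht]
\caption{Level Set Search}\label{algLevel}
\begin{algorithmic}[1]
\STATE $\mathcal K\leftarrow\{p\in V:\osc p\le3\}$ and $g\leftarrow0$;
\WHILE{there are $x,y\in Q$ and $p\in\mathcal K$ with $g(x)=g(y)$ and $|p(x)-p(y)|>4k^2\eta$}
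\STATE compare such a pair, and name its points so that $f(x)\le f(y)$;
\STATE $\mathcal K\leftarrow\{p\in\mathcal K:p(x)-p(y)\le2\eta\}$;
\STATE $g\leftarrow$ the center of gravity of $\mathcal K$;
\ENDWHILE
\STATE return a segment from a minimizer of $g$ to a maximizer of $g$.
\end{algorithmic}
\end{algorithm}

We use two facts about a convex body $\mathcal K\subset\mathbb R^k$ with center of gravity $g$. Every closed half-space containing $g$ contains at least a fraction $1/e$ of its volume~\cite{Grunbaum}. Also $g-\mathcal K\subset k(\mathcal K-g)$, which is the Minkowski--Radon inequality.

\begin{lemma}\label{lemLevel}
Suppose that $\osc f\le1$ and $\osc(f-p^*)\le\eta$ for some $p^*\in V$. Then Algorithm~\ref{algLevel} makes at most $6k\ln(3/\eta)$ comparisons, and its segment contains a point $x$ with $f(x)\le f^*+5k^2\eta$.
\end{lemma}

\begin{proof}
The ball of radius $\eta$ around $p^*$ lies in the initial body. Each of its members $p$ has $\osc(p-f)\le2\eta$, so none is ever removed. Hence $\mathcal K$ always retains a fraction $(\eta/3)^k$ of its initial volume.

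Consider one iteration, and put $\varphi(p)=p(x)-p(y)$. We have $\varphi(g)=0$ and $\max_{\mathcal K}|\varphi|>4k^2\eta$. The Minkowski--Radon inequality gives $\max_{\mathcal K}\varphi>4k\eta$. Contract $\mathcal K\cap\{\varphi\ge0\}$ toward a maximizer of $\varphi$ by the factor $1-1/(2k)$. Its image lies in the removed set $\mathcal K\cap\{\varphi>2\eta\}$. So the fraction removed is at least $(1-1/(2k))^k/e>1/6$. The bound on the number of iterations follows.

At termination, $g(x)=g(y)$ implies $|p^*(x)-p^*(y)|\le4k^2\eta$, and therefore $|f(x)-f(y)|\le5k^2\eta$. Take $y$ to be a global minimizer of $f$. By the intermediate value theorem, the returned segment contains a point $x$ with $g(x)=g(y)$.
\end{proof}

\subsection{Global Search on the Segment}

The restriction $\psi:[0,1]\to\mathbb R$ of $f$ to the segment may be multimodal. On the dyadic grid of mesh $h$, call a point $s$ a \emph{pit} if $\psi(s-h)>\psi(s)$ and $\psi(s)\le\psi(s+h)$. A condition involving a point outside $[0,1]$ is omitted. Algorithm~\ref{algLine} evolves a population of pits.

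\begin{algorithm}[ht]
\caption{Global Line Search}\label{algLine}
\begin{algorithmic}[1]
\STATE $X\leftarrow\{0\}$;
\FOR{$h=1,1/2,1/4,\dots$, ending with the first $h\le\eta/m^2$}
\STATE examine every grid point within $3m^2h$ of $X$: test whether it is a pit, and compare it with the best point examined so far;
\STATE $X\leftarrow$ the pits just found, keeping any $m+1$ of them if there are more;
\ENDFOR
\STATE return the best examined point.
\end{algorithmic}
\end{algorithm}

Markov's inequality states that $\max_I|P'|\le(2m^2/|I|)\max_I|P|$ for a polynomial $P$ of degree at most $m$ on an interval $I$ of length $|I|$.

\begin{lemma}\label{lemLine}
Algorithm~\ref{algLine} makes $O(m^3\ln(3m/\eta))$ comparisons. Suppose that $\osc\psi\le1$, that $\osc(\psi-P)\le\eta$ for a polynomial $P$ of degree at most $m$, and that $[0,1]$ splits into at most $m$ intervals on which $\psi$ is strictly monotone. Then the returned point has value at most $\min\psi+2\eta$.
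\end{lemma}

\begin{proof}
Each mesh costs $O(m^3)$ comparisons, which proves the first claim.

If $s$ is an interior pit, then $(s-h,s+h)$ contains a breakpoint between two intervals of monotonicity. Pits cannot be adjacent, so these neighborhoods are disjoint. There are thus at most $m+1$ pits, and line 4 discards none.

Let $s^*$ minimize $P$, and normalize by $P(s^*)=0$. It suffices to show that some examined point has $P\le\eta$. Suppose that none does. We prove by induction that $s^*$ is within $2m^2h$ of $X$ when the iteration with mesh $h$ begins. This is true for $h=1$. When it is true, all grid points within $m^2h$ of $s^*$ are examined. In particular, a nearest grid point $s_0$ is examined, so $A:=P(s_0)>\eta$. It follows that $s^*$ is not an endpoint, and $P'(s^*)=0$.

Starting at $s_0$, move to a neighbor that violates the definition of a pit, as long as there is one. The walk never increases $\psi$ and never reverses direction. Suppose that it makes $m^2$ steps. Let $I$ be the smallest interval containing $s^*$ and the points visited, and let $B=\max_I P$. Then $|I|\ge m^2h$. Markov's inequality, applied to $P-B/2$ and then to $P'$, gives
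\[
 |P'|\le B/h,\qquad |P''|\le2B/h^2\qquad\text{on }I.
\]
Every point of $I$ is within $h/2$ of a visited point, where $P\le A+\eta$. Hence $B\le A+\eta+B/2$. Taylor's formula at $s^*$ gives $A\le B/4\le(A+\eta)/2$, contradicting $A>\eta$.

So the walk stops at a pit within $m^2h$ of $s^*$. This pit enters $X$, which completes the induction. At the last mesh, Markov's inequality on $[0,1]$ gives $P(s_0)\le m^2(\osc P)h/2\le\eta$. This is a contradiction.
\end{proof}

\subsection{Error Bound}

\begin{theorem}\label{theUpper}
For $d\ge3$ and $m\ge2$, there is a deterministic elitist comparison-based algorithm such that $e_t\le7D^2\exp(-t/(CD))$ for every $f\in\mathcal P_{d,m}$ and every $t\ge0$.
\end{theorem}

\begin{proof}
Let $V$ consist of the polynomials of degree at most $m$ vanishing at the origin. Run Algorithm~\ref{algLevel} and then Algorithm~\ref{algLine}. The restriction of $f$ to the segment is constant or satisfies the assumptions of Lemma~\ref{lemLine}. So the error is at most $7D^2\eta$. Since $d\ge3$, we have $m^3\le6D$, and the cost is $O(D\ln(3m/\eta))$.

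Repeat this for $\eta_i=(3m)^{-2^i}$, $i=0,1,\dots$, always retaining the best result. Runs $0,\dots,i$ take at most $C_1D2^i\ln(3m)$ comparisons. If $t\ge C_1D\ln(3m)$, the last completed run therefore has $\eta_i\le\exp(-t/(2C_1D))$. For smaller $t$, the asserted bound with $C=2C_1$ exceeds $1$.
\end{proof}

Theorem~\ref{theUpper} needs no convexity, growth condition or nondegeneracy. If $f$ is known to lie in a $k$-dimensional space of polynomials of degree at most $m$, the same proof gives a rate $\Omega(1/(k+m^3))$.

\section{Limit on the ACR of All Comparison-based Algorithms}\label{secLower}

\subsection{The Deepest Well Problem}

We first study an abstract problem with $N$ quadratic wells in $\mathbb R^n$. Well $j$ is the function $y\mapsto|y|^2-2\langle a_j,y\rangle+v_j$. Its minimum value is
\[
 b_j(z)=v_j-|a_j|^2,\qquad z=(a_j,v_j)_{j=1}^N\in\mathbb R^M,\quad M=N(n+1).
\]
For small $\tau>0$, put $\gamma=\tau^{12}$ and
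\[
 Z_0=\{z:a_j\in[0,1]^n\text{ and }b_j(z)\in[0,\gamma]\text{ for all }j\}.
\]
For $1\le j\le N$, define $Z_j$ in the same way, except that $b_j(z)\in[-2\gamma,-\gamma]$. All these sets have volume $\gamma^N$. Under the uniform law on $Z_0$, the variables $a_j$ and $b_j$ are independent and uniform.

The task is to identify $j$ from an input in $Z_j$. One expects that this requires locating many wells, at a cost of order $n\ln(1/\tau)$ each. The difficulty is that one test can involve all wells. It is even possible to compare two depths after learning only the difference of the two locations. The proof therefore moves all wells together, so that one becomes deeper while every answer stays the same.

\begin{lemma}\label{lemWells}
There is a constant $C_2$ with the following property. Let $N\ge100$, $n\ge2$, $\tau\le M^{-C_2}$ and $t\le Nn\ln(1/\tau)/50$. Consider a deterministic algorithm that makes $t$ adaptive tests $h(z)\le0$, with $h$ affine, and outputs an index. If $j$ is uniform in $\{1,\dots,N\}$ and $z$ is uniform in $Z_j$, its output differs from $j$ with probability at least $1/5$.
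\end{lemma}

\begin{proof}
Unless stated otherwise, probabilities refer to the uniform law on $Z_0$. Since $M\le1.5Nn$, for large $C_2$ every factor of the form $4^tM^{O(M)}$ below satisfies
\begin{equation}\label{equSmall}
 4^tM^{O(M)}\le\tau^{-0.04Nn}.
\end{equation}

\emph{Step 1: directions that the tests do not see.}
Fix thresholds $\theta_1,\dots,\theta_t\in[\tau^{10},2\tau^{10}]$. For any $z\in\mathbb R^M$, let $h_1,\dots,h_t$ be the tests made on $z$. Start with $U_0=\{0\}$, and let $g_i$ be the orthogonal projection of $\nabla h_i$ onto $U_{i-1}^\perp$. Call test $i$ \emph{close} if
\[
 g_i\ne0\quad\text{and}\quad |h_i(z)|\le\theta_i|g_i|.
\]
Set $U_i=U_{i-1}+\mathbb Rg_i$ for a close test, and $U_i=U_{i-1}$ otherwise. The \emph{record} of $z$ consists of the answers and the set of close tests. There are at most $4^t$ records. A record determines the tests, the vectors $g_i$, the subspace $U=U_t$ and the output.

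Call $z$ \emph{stable} if $|h_i(z)|/|g_i|$ differs from $\theta_i$ by more than $\tau^{11}$ whenever $g_i\ne0$. For fixed $z$, this ratio depends only on the earlier thresholds. If the thresholds are chosen independently and uniformly, $z$ is therefore unstable with probability at most $2t\tau\le0.01$. By averaging, we can fix thresholds for which a random $z\in Z_0$ is stable with probability at least $0.99$. Then
\begin{equation}\label{equRecord}
 z\text{ stable},\quad\xi\in U^\perp,\quad|\xi|\le\tau^{11}
 \quad\Longrightarrow\quad z+\xi\text{ has the same record as }z.
\end{equation}
To see this, use induction on $i$. Since $\xi\perp U_{i-1}$, we have $h_i(z+\xi)-h_i(z)=\langle g_i,\xi\rangle$. This vanishes if $g_i=0$ or the test is close. Otherwise $|h_i(z)|>(\theta_i+\tau^{11})|g_i|$, so the answer is unchanged and the test is still not close.

\emph{Step 2: few tests are close.}
Fix a record with $k=\dim U$ close tests. Their vectors $g_i/|g_i|$ form an orthonormal basis of $U$. In this basis, their gradients $\nabla h_i/|g_i|$ form a triangular matrix with unit diagonal. So the projection of $z$ onto $U$ lies in a fixed parallelotope of volume at most $(4\tau^{10})^k$. Also $|z|\le M$ on $Z_0$. The probability of the record is thus at most
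\[
 \tau^{-12N}(4\tau^{10})^k(2M)^M.
\]
Since $12N\le6Nn$, summing over records and using (\ref{equSmall}) gives
\[
 \Pr(\dim U>0.65Nn)\le4^tM^{O(M)}\tau^{0.5Nn}\le0.01.
\]

\emph{Step 3: many depths can be changed in unseen directions.}
Let $b'(z)$ be the $N\times M$ Jacobian matrix of $b=(b_1,\dots,b_N)$, and let $P$ be the orthogonal projection onto $U^\perp$. Define
\[
 J=b'(z)P,\qquad R=\tau^2(JJ^T+\tau^2I)^{-1},\qquad Y=J^T(JJ^T+\tau^2I)^{-1}.
\]
The singular value decomposition shows that
\begin{equation}\label{equSVD}
 JY=I-R,\quad\|R\|\le1,\quad\|J^TR\|\le\frac\tau2,\quad\|Y\|\le\frac1{2\tau},\quad\|I-YJ\|\le1.
\end{equation}
Let $\mathbf1_j$ be the $j$th unit vector of $\mathbb R^N$. Call well $j$ \emph{exposed} at $z$ if $|R\mathbf1_j|>M^{-3}$.

Suppose that $\dim U\le0.65Nn$ and that the set $S$ of exposed wells has more than $0.75N$ elements. For a uniform $u\in[-1,1]^N$ and a fixed $w\ne0$, the probability that $|\langle u,w\rangle|<\max_i|w_i|/(2N)$ is at most $1/(2N)$. Since $R$ is symmetric, some such $u$ gives a vector $\lambda=Ru$ with
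\[
 |\lambda_j|\ge M^{-5}\ \ (j\in S),\qquad|\lambda|\le\sqrt N,\qquad|J^T\lambda|\le\tau\sqrt N/2.
\]
Consequently, the vector
\[
 \nu=b'(z)^T\lambda=(-2\lambda_ja_j,\lambda_j)_{j=1}^N
\]
has norm at most $M$ and lies within $\tau\sqrt N/2$ of $U$.

For each record with $\dim U\le0.65Nn$, fix in advance a $\tau$-net of the ball of radius $M$ in $U$, with at most $(3M/\tau)^{0.65Nn}$ points. Some net point $(\alpha_j,\beta_j)_{j=1}^N$ is within $\tau M$ of $\nu$. For $j\in S$, it satisfies $|\beta_j|\ge M^{-5}/2$ and $|\alpha_j+2\beta_ja_j|\le\tau M^2$. Hence
\[
 \Big|a_j+\frac{\alpha_j}{2\beta_j}\Big|\le\tau M^7\qquad(j\in S).
\]
For a fixed net point and a fixed $S$, this event has probability at most $(2\tau M^7)^{0.75Nn}$. Summing over records, net points and sets $S$ gives at most $4^tM^{O(M)}\tau^{0.1Nn}\le0.01$. Together with Step 2, this shows that with probability at least $0.98$, at least $N/4$ wells are not exposed.

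\emph{Step 4: deepening an unexposed well.}
Fix $j$ and a record, and hence $U$. On all of $\mathbb R^M$, define
\[
 \xi(z)=-2\gamma Y(z)\mathbf1_j\in U^\perp.
\]
By (\ref{equSVD}), $|\xi|\le\tau^{11}$. The map $z\mapsto J$ is $2$-Lipschitz, and differentiation gives
\[
 \mathrm dY=(I-YJ)\,\mathrm dJ^T(JJ^T+\tau^2I)^{-1}-Y\,\mathrm dJ\,Y.
\]
So $\|\mathrm dY\|\le2\tau^{-2}\|\mathrm dJ\|$, and $\xi$ is $8\tau^{10}$-Lipschitz. The map $z\mapsto z+\xi(z)$ is therefore injective, with Jacobian determinant at least $(1-8\tau^{10})^M\ge0.99$.

The first-order change of $b$ is $b'(z)\xi=J\xi=-2\gamma\mathbf1_j+2\gamma R\mathbf1_j$. The remainder in each coordinate is at most $|\xi|^2$ in absolute value. If $j$ is not exposed, it follows that
\begin{equation}\label{equShift}
 \max_i\big|b_i(z+\xi)-b_i(z)+2\gamma(\mathbf1_j)_i\big|\le2\gamma M^{-3}+\tau^{22}\le3\gamma M^{-3}.
\end{equation}
Call $z\in Z_0$ \emph{interior} if every coordinate of every $a_i$ lies in $[\tau,1-\tau]$ and every $b_i/\gamma$ lies in $[3M^{-3},1-3M^{-3}]$. This has probability at least $0.99$.

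Let $G_j$ be the set of stable interior points at which $j$ is neither exposed nor output. Move each $z\in G_j$ by the map belonging to its own record. By (\ref{equRecord}), records are preserved. So the combined map is injective, and the output on its image is never $j$. By (\ref{equShift}), the image lies in $Z_j$. Hence the failure probability on $Z_j$ is at least $0.99\Pr(G_j)$. Finally,
\[
 \frac1N\sum_{j=1}^N0.99\Pr(G_j)\ge0.99\cdot0.96\Big(\frac14-\frac1N\Big)>\frac15.\qedhere
\]
\end{proof}

\subsection{Number of Wells}

We now place the wells in a polynomial, in such a way that $Nn$ is a constant fraction of $D$. Let $d\ge3$, $m\ge2$ and $r=\lfloor m/2\rfloor$. Set
\[
 (n,K)=\begin{cases}(\max\{2,\lfloor d/m\rfloor\},\,1),&m\le8d,\\(2,\,\lfloor m/(4d)\rfloor),&m>8d,\end{cases}
 \qquad q=m-K.
\]
Then $2\le n\le2d/3$ and $2K\le m$. Define the \emph{nodes} and the \emph{wells} by
\[
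 \mathcal N=\{0,\dots,r\}^{d-n}\times\{0,\dots,K-1\}^n,\qquad
 \mathcal W=\Big\{\alpha\in\mathcal N:\sum_i\alpha_i\le q\Big\},
\]
and let $N$ be the number of wells.

\begin{lemma}\label{lemCount}
With these choices, $Nn=\Omega(D)$.
\end{lemma}

\begin{proof}
Let $k=d-n$ and $0\le m'\le2r$. We claim that at least half of the $\binom{k+m'}{k}$ nonnegative integer vectors of length $k$ and sum at most $m'$ have all entries at most $r$. Put $v=m'-r-1$. There is nothing to prove if $v<0$. Otherwise $m'\ge2v+2$, and the fraction with an entry above $r$ is at most
\[
 k\prod_{j=1}^k\frac{v+j}{m'+j}\le\frac k2\prod_{j=2}^k\frac j{j+2}=\frac{3k}{(k+1)(k+2)}\le\frac12.
\]

If $m\le8d$, take $m'=m-1$. Then
\[
 \frac D{2N}\le\frac{d+m}m\prod_{j=d-n+1}^d\Big(1+\frac{m-1}j\Big)\le2n\exp(3nm/d)=O(n),
\]
because $nm/d\le16$.

If $m>8d$, take $m'=m-3K\ge(1-1/d)m$ and choose the last two coordinates freely. Then
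\[
 N\ge\frac{K^2}2\binom{d-2+m'}{d-2}\ge\frac{K^2}{2e}\binom{d-2+m}{d-2}
 =\frac{K^2d(d-1)}{2e(d+m)(d+m-1)}\,D.
\]
This is $\Omega(D)$, because $K\ge m/(8d)$.
\end{proof}

\subsection{Analysis of the Hard Polynomials}

\begin{theorem}\label{theLower}
Let $d\ge3$, $m\ge2$ and $t\ge0$. For every randomized algorithm making $t$ linear tests, there is $f\in\mathcal P_{d,m}$ such that
\[
 \Pr\big(f(x_t)-f^*\ge d^{-Cm}\exp(-Ct/D)\big)\ge1/5.
\]
\end{theorem}

\begin{proof}
We use a distribution of functions that does not depend on the algorithm. By averaging over the seed, it suffices to treat deterministic algorithms.

If $N<100$, Lemma~\ref{lemCount} gives $D=O(d)$. Since $D\ge d^2/2$, the number $D$ is then bounded. Take $f=(x_1-a)^2$, where $x_1$ is the first coordinate and $a$ is uniform in $[0,1]$. There are at most $2^t$ outputs, so the error is at least $4^{-t-2}$ with probability at least $1/2$. This suffices. From now on, let $N\ge100$.

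\emph{Construction.} After an affine change of variables, the domain is $Q'=[0,r]^{d-n}\times[-1,K]^n$. Regard $\binom sk=s(s-1)\cdots(s-k+1)/k!$ as a polynomial in $s$, and write $\Sigma x$ for the sum of the coordinates of $x$. Define
\[
 \Pi(x)=\sum_{i\le d-n}x_i(r-x_i)\binom{x_i-1}{r-1}^2,\qquad
 u(x)=\left(\binom{x_i}K\right)_{i>d-n}\in\mathbb R^n.
\]
Then $\Pi\ge0$ on $Q'$, and the common zeros of $\Pi$ and $u$ are the nodes. For $\alpha\in\mathcal W$, put
\[
 \ell_\alpha(x)=\binom{q-\Sigma x}{q-\Sigma\alpha}\prod_{i=1}^d\binom{x_i}{\alpha_i}.
\]
This polynomial has degree $q$. It equals $1$ at $\alpha$ and $0$ at the other wells.

Index the wells of Lemma~\ref{lemWells} by $\mathcal W$. For $z\in\bigcup_\alpha Z_\alpha$, set
\[
 A_z=\sum_\alpha\ell_\alpha a_\alpha,\qquad
 F_z=\sum_\alpha\ell_\alpha v_\alpha+\Lambda\binom{\Sigma x}{q+1},\qquad
 B_z=F_z-|A_z|^2,
\]
where the constant $\Lambda$ is chosen below. With $\rho=\gamma^2$, the objective is
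\begin{equation}\label{equHard}
 f_z=\Pi+|u|^2-2\rho\langle A_z,u\rangle+\rho^2F_z=\Pi+|u-\rho A_z|^2+\rho^2B_z.
\end{equation}
The first expression shows that $f_z$ has degree at most $m$ and is affine in $z$. Hence every linear test on $f_z$ is an affine test on $z$.

\emph{Size estimates.} In each product of binomial coefficients above, the lower entries sum to at most $m$, and the absolute values of the upper entries sum to $O(dm)$ on $Q'$. The inequality $|\binom sk|\le\binom{\lceil|s|\rceil+k}k$ and Vandermonde's identity bound each such product by $d^{O(m)}$. Also $N\le D\le d^{O(m)}$.

The polynomial $\binom{\Sigma x}{q+1}$ vanishes at the wells and is at least $1$ at the other nodes. So we can choose $\Lambda=d^{O(m)}$, independently of $z$ and $\tau$, such that
\[
 B_z(\alpha)=b_\alpha(z)\quad(\alpha\in\mathcal W),\qquad B_z(\alpha)\ge0\quad(\alpha\in\mathcal N\setminus\mathcal W).
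\]
There is $H=d^{O(m)}$, with $H\ge M$ and independent of $z$ and $\tau$, such that:
\begin{enumerate}
\item $\Pi$, $|u|$, $|A_z|$ and $|B_z|$ are at most $H$ on $Q'$, and $A_z$ and $B_z$ are $H$-Lipschitz there.
\item $\dist(x,\mathcal N)^2\le H(\Pi(x)+|u(x)|^2)$ on $Q'$.
\item For every node $\alpha$ and every $w\in\mathbb R^n$ with $|w|\le1/H$, some $x\in Q'$ satisfies $\Pi(x)=0$, $u(x)=w$ and $|x-\alpha|\le H|w|$.
\end{enumerate}
The Lipschitz bounds follow from Markov's inequality in each variable. For the other two properties, let $j$ be an element of $\{0,\dots,k\}$ nearest to $s$. Then $|s-i|\ge|j-i|/2$ for $0\le i\le k$, so
\[
 \prod_{i=0}^k|s-i|\ge2^{-k}j!\,(k-j)!\,|s-j|\ge4^{-k}k!\,|s-j|.
\]
With $k=r$ and $k=K-1$, this gives property 2. Since $\binom sK$ changes sign at each root, the same inequality and the intermediate value theorem give property 3.

Now choose
\[
 \tau=H^{-C_3}\exp\big(-50t/(Nn)\big),\qquad C_3=\max\{C_2,4\}.
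\]
Then Lemma~\ref{lemWells} applies, and $\rho H^3\le\gamma/100$.

\emph{A good solution identifies the deepest well.} Let $z\in Z_\alpha$. Apply property 3 with $w=\rho a_\alpha=\rho A_z(\alpha)$. The resulting point is within $\rho H^2$ of $\alpha$, so (\ref{equHard}) gives
\[
 \min f_z\le\rho^4H^6+\rho^2(-\gamma+\rho H^3)\le-\tfrac34\gamma\rho^2.
\]
Conversely, suppose that $f_z(x)\le-\gamma\rho^2/2$. Then $B_z(x)\le-\gamma/2$, and $\Pi+|u-\rho A_z|^2\le\rho^2H$ at $x$. Thus $\Pi+|u|^2\le4\rho^2H^2$ at $x$. By property 2, the node $\beta$ nearest to $x$ is within $2\rho H^2$. Hence $B_z(\beta)\le-\gamma/2+2\rho H^3<0$, which forces $\beta=\alpha$.

By property 1, $\osc f_z\le H^3$, so $f_z/H^3$ is normalized. Run the algorithm on this function, and output the node nearest to its recommendation, or any well if that node is not a well. By Lemma~\ref{lemWells}, this output is wrong with probability at least $1/5$. In that event the error is at least
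\[
 \frac{\gamma\rho^2}{4H^3}\ge\tau^{61}\ge d^{-Cm}\exp(-Ct/D),
\]
where the last step uses Lemma~\ref{lemCount}.
\end{proof}

Theorem~\ref{theLower} does not rely on hidden basins of attraction. The algorithm may know every basin in advance. The cost comes from deciding which basin is deepest, and it grows with the required precision.

\section{Relationship between ACR, Dimension and Degree}\label{secRelation}

\subsection{Polynomial ACR versus Exponential ACR}

\begin{theorem}\label{theMain}
For $d\ge3$ and $m\ge2$, the error $E_t(\mathcal P_{d,m})$ satisfies (\ref{equMain}). In particular, there is an absolute constant $C'$ such that
\[
 \frac1{C'D}\le ACR_t^*(\mathcal P_{d,m})\le\frac{C'}D\qquad\text{for all }t\ge C'Dm\ln d.
\]
For $\varepsilon\le d^{-C'm}$, the least $t$ with $E_t(\mathcal P_{d,m})\le\varepsilon$ is $\Theta(D\ln(1/\varepsilon))$.
\end{theorem}

\begin{proof}
Theorems~\ref{theUpper} and~\ref{theLower} give (\ref{equMain}) after enlarging $C$. Since $\ln(7D^2)=O(m\ln d)$, both prefactors in (\ref{equMain}) can be absorbed when $t\ge C'Dm\ln d$. Then $-\ln E_t=\Theta(t/D)$, which gives the bounds on the ACR. Solving the two inequalities in (\ref{equMain}) for $t$ gives the last claim.
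\end{proof}

Theorem~\ref{theMain} turns the two categories of \cite{ChenHe} into properties of a problem class. Let the degree be $m=m(d)\ge2$, and consider the optimal worst-case ACR after the initial period.
\begin{itemize}
\item \textbf{Polynomial ACR}: it is at least $d^{-O(1)}$ if and only if $m$ is bounded. For fixed $m$, its order is $d^{-m}$.
\item \textbf{Exponential ACR}: it is $e^{-\Omega(d)}$ if and only if $m=\Omega(d)$. In this case it remains exponentially small at all later times.
\item \textbf{Intermediate ACR}: if $m\to\infty$ and $m=o(d)$, it is $\exp(-\Theta(m\ln(d/m)))$, which belongs to neither category.
\end{itemize}
These statements follow from $(1+d/m)^m\le D\le(e(1+d/m))^m$ and the monotonicity of $D$ in $m$.

\subsection{Sublinear ACR on Analytic Functions}

Let $\mathcal U\subset\mathbb C^d$ be a bounded open neighborhood of $Q$. Let $\mathcal A$ be the class of real functions on $Q$ that have a holomorphic extension to $\mathcal U$ of modulus at most $1/2$. In this subsection, constants may depend on $d$ and $\mathcal U$.

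\begin{theorem}\label{theAnalytic}
For fixed $d\ge3$ and $\mathcal U$, as $t\to\infty$,
\[
 E_t(\mathcal A)=\exp\big(-\Theta(t^{1/(d+1)})\big),\qquad ACR_t^*(\mathcal A)=\Theta\big(t^{-d/(d+1)}\big).
\]
\end{theorem}

\begin{proof}
Let $\eta=e^{-L}$ with $L$ large. The set $\mathcal U$ contains a product of Bernstein ellipses around $[0,1]$, so the Chebyshev coefficients of the members of $\mathcal A$ decay geometrically and uniformly. Truncation gives a polynomial $p^*$ of degree $O(L)$ with $\osc(f-p^*)\le\eta$.

The restriction $\psi$ of $f$ to any segment, parametrized by $[0,1]$, is bounded and holomorphic on a fixed neighborhood of $[0,1]$. If $\osc\psi\le\eta$, every output of the line search is good enough. Otherwise $|\psi'|\ge\eta$ somewhere in $[0,1]$, and Jensen's formula shows that $\psi'$ has $O(L)$ zeros in $[0,1]$. Thus Lemmas~\ref{lemLevel} and~\ref{lemLine} apply with $m=O(L)$ and $k=O(L^d)$. They give error $O(L^{2d}e^{-L})$ with $O(L^{d+1}+L^4)=O(L^{d+1})$ comparisons. This proves the upper bound on $E_t(\mathcal A)$.

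Conversely, let $f\in\mathcal P_{d,m}$. Bernstein's growth inequality for polynomials, applied in each variable, gives $|f-f(0)|\le e^{C_4m}$ on $\mathcal U$. So $e^{-C_4m}(f-f(0))/2$ belongs to $\mathcal A$, and it produces the same comparisons as $f$. By Theorem~\ref{theLower},
\[
 E_t(\mathcal A)\ge\exp\big(-O(m+t/m^d)\big).
\]
Take $m=\lceil t^{1/(d+1)}\rceil+1$. The formula for the ACR follows from its definition.
\end{proof}

Theorem~\ref{theAnalytic} says that error $\varepsilon$ costs $\Theta(\ln^{d+1}(1/\varepsilon))$ comparisons, which is again the order of the metric entropy of the class~\cite{KT}. Chebyshev interpolation needs only $O(\ln^d(1/\varepsilon))$ exact function values, so the additional logarithm is due to the use of comparisons.

\section{Conclusions}\label{secConclusions}

This paper determines the order of the optimal worst-case ACR of comparison-based algorithms on the cube in dimension $d\ge3$. On polynomials of degree at most $m\ge2$, it is $1/\binom{d+m}{m}$ after an initial period. The degree therefore decides whether the ACR is polynomial, exponential or intermediate in the dimension. On bounded classes of analytic functions, it is sublinear, of order $t^{-d/(d+1)}$. In both cases, the number of comparisons needed to optimize the landscape has the order of the number of bits needed to describe it.

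Several questions remain. The constants have not been optimized, and the line search is too costly to give the order $1/D$ uniformly in $m$ when $d\le2$. The hard functions have many almost equally deep local minima. The lower bound therefore does not settle the optimal rate on unimodal polynomials, or the best limiting rate on a single fixed function.

\end{document}
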